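\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dev}{dev}

\begin{document}

\title{Robust Federated Reinforcement Learning without a Common Support: Geometric Convergence at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We study robust federated reinforcement learning in heterogeneous environments. Hwang and Hong proved that their algorithm FedRQ approaches the optimal robust Q function at rate $O(1/t)$, assuming that all local environments allow the same transitions. We remove this assumption and determine the best rate attainable without it. We first give a deterministic algorithm that has the communication schedule of FedRQ, exchanges only value tables, and converges geometrically for arbitrary environments. For discount factor $\gamma$ and robustness level $\omega$, a variant that also uploads a few simulated transitions has a per-round contraction factor arbitrarily close to $\rho=\gamma\omega/(1-\gamma+\gamma\omega)$, regardless of the heterogeneity. We then prove that $\rho$ is optimal among all protocols whose communication is nearly linear in the number of states, even when the environments are arbitrarily close. For large state spaces, this determines the optimal number of rounds to within one round. With logarithmically many agents and actions, a slightly weaker lower bound persists up to nearly quadratic communication.
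\end{abstract}
\begin{IEEEkeywords}
Federated reinforcement learning, robust reinforcement learning, heterogeneous environments, communication complexity.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Reinforcement Learning (RL) is increasingly carried out by fleets of agents, none of which sees every situation that the final policy must handle. In Federated RL (FRL), the agents train one policy through a central server while their data remain local. Their environments are rarely identical, so the common policy should tolerate changes in the dynamics.

Environments may differ in how likely a transition is, and also in whether it is possible at all. For example, only one vehicle in a fleet may operate where skidding on ice can occur. Likewise, transition models estimated from separate finite data sets usually have different supports. A robust policy should guard against a transition even if only one agent knows about it. In this paper, we ask how quickly a federation can compute such a policy.

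\subsection{Related Works}

FRL with Environment Heterogeneity (FRL-EH) was formulated by Jin et al.~\cite{jin}. Their algorithm QAvg averages local Q functions every $E$ steps and converges at rate $O(E/t)$. Wang, Yang and Su~\cite{wys} analyzed its sample-based version and showed that an error of order $E/t$ is unavoidable for that algorithm over a wide range of learning rates. For identical environments, Salgia and Chi~\cite{salgia} obtained optimal sample complexity in $\tilde O(1/(1-\gamma))$ rounds, with a matching lower bound for Q-learning with intermittent averaging.

The closest work is that of Hwang and Hong~\cite{hh}. They introduced the robust objective studied here and proved an $O(E/((1-\gamma)^3t))$ bound for FedRQ under a common-support assumption. Zhang et al.~\cite{zhang} treat more general local uncertainty sets. Their guarantee for averaging is also of order $1/t$, and its target is the fixed point of the averaged local robust operators. When supports differ, this target need not be the optimum of~\cite{hh} (Remark~\ref{rem:fail}). Robustness to adversarial agents~\cite{maity} is a different problem. The round lower bound of~\cite{shihab} for distributed dynamic programming comes from long distances in the communication network, which a server-based system does not have.

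Our algorithms use established ideas. Correcting a local model by a global evaluation underlies SCAFFOLD~\cite{scaffold} and operator splitting value iteration~\cite{osvi}. Sampling only value increments, and truncating the progress of the iterates, appear in variance-reduced value iteration~\cite{sidford,tvrvi}.

Our lower bounds adapt methods from communication complexity. These are round elimination for pointer chasing~\cite{nw,yehudayoff}, its branching version for graph distances~\cite{fkmsz,go}, hidden pointer chasing~\cite{ack,aglmm}, and the information-theoretic analysis of multi-party disjointness~\cite{bjks,kpw}. We prove the versions that we need. The new part is their embedding in robust MDPs at a loss per layer that matches, exactly or nearly, the contraction factor of our algorithm.

\subsection{Contribution}

Let $S$ be the number of states, and define
\begin{equation}\label{eq:rho}
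H:=\frac1{1-\gamma},\qquad
\rho:=\frac{\gamma\omega}{1-\gamma+\gamma\omega},\qquad
R_\eps:=\frac{\ln(H/(2\eps))}{\ln(1/\rho)} .
\end{equation}
When $\gamma\omega H\ge1$, the quantity $R_\eps$ is of order $\gamma\omega H\ln(H/(2\eps))$. Our results are the following.
\begin{itemize}
\item We propose FedCRQ, a clipped robust Q iteration that needs no assumption on the supports. At heterogeneity level $\kappa$, it reaches accuracy $\eps$ in
$O\big((1+H/E+(\omega+\kappa)H)\ln(H/\eps)\big)$
rounds (Theorem~\ref{thm:main}). The guarantee in~\cite{hh} requires a common support and $O(H^3/\eps)$ rounds.

\item We give a variant whose error after $R$ rounds is arbitrarily close to $\frac H2\rho^R$ at every heterogeneity level. For fixed parameters, it uploads $O(S\log^2S)$ bits (Theorem~\ref{thm:sketch}).

\item We prove that no protocol with $S^{1+o(1)}$ bits guarantees an error below $\frac H2\rho^{R+1}$ in $R$ rounds, even for arbitrarily small $\kappa>0$ (Theorem~\ref{thm:lower}). Hence, for large $S$, the optimal number of rounds is within one of $R_\eps$. With a common support, two rounds suffice under the same budget (Corollary~\ref{cor:exact}).

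\item We show that the lower bound, with $\rho$ slightly reduced, persists up to nearly $S^2$ bits (Theorem~\ref{thm:quad}). This is the cost of uploading the supports in full.
\end{itemize}

\subsection{Outline}

Section~\ref{sec:prelim} reviews the robust objective and FedRQ. Section~\ref{sec:main} presents and analyzes FedCRQ, and Section~\ref{sec:sketch} removes the dependence of its rate on the heterogeneity. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

We recall the framework of~\cite{hh} and the theorem that we improve. We write $[N]=\{1,\dots,N\}$ and use $\|\cdot\|$ for the supremum norm. Inequalities between tables are entrywise.

\subsection{Robust FRL-EH}

There are $K$ agents. Agent $k$ has the Markov Decision Process (MDP) $\langle\Sc,\Ac,P_k,r,\gamma\rangle$, where $|\Sc|=S$, $|\Ac|=A$, $r:\Sc\times\Ac\to[0,1]$ and $\gamma\in(0,1)$. As in the tabular analysis of~\cite{hh}, each agent knows its own kernel. Put
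\[
\bar P:=\frac1K\sum_{k=1}^KP_k,\qquad
\Nc_k^s:=\{s':P_k(s'|s,a)>0\text{ for some }a\},\qquad
\Nc^s:=\bigcup_{k=1}^K\Nc_k^s .
\]
The environments have \emph{heterogeneity at most $\kappa$} if
\[
\|P_k(\cdot|s,a)-\bar P(\cdot|s,a)\|_1\le\kappa\quad\text{for all }k,s,a.
\]
The choice $\kappa=2$ is always valid.

Fix $\omega\in[0,1)$. The covering set $\Pc_\omega$ consists of all kernels whose rows have the form $(1-\omega)\bar P(\cdot|s,a)+\omega p_{s,a}$, where $p_{s,a}$ is a distribution on $\Nc^s$. The objective is the worst-case discounted return over $\Pc_\omega$. For $v\in\mathbb R^{\Sc}$ and a kernel $P$, define
\[
(Pv)(s,a):=\sum_{s'}P(s'|s,a)v(s'),\qquad
(M_kv)(s):=\min_{s'\in\Nc_k^s}v(s'),\qquad
Mv:=\min_kM_kv,
\]
and
\begin{equation}\label{eq:T}
(\Tc v)(s,a):=r(s,a)+\gamma(1-\omega)(\bar Pv)(s,a)+\gamma\omega(Mv)(s).
\end{equation}
The operator $\Tc$ is monotone and satisfies $\Tc(v+c)=\Tc v+\gamma c$ for constants $c$, so it is a $\gamma$-contraction. Since $\Pc_\omega$ is a product over state-action pairs, the optimal robust value functions are the unique solution of
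\begin{equation}\label{eq:fixed}
Q^\star=\Tc V^\star,\qquad V^\star=\max_aQ^\star(\cdot,a);
\end{equation}
see~\cite{iyengar,hh}. Their entries lie in $[0,H]$.

Suppose that $Q'$ solves~\eqref{eq:fixed} after $\bar P$ is replaced in~\eqref{eq:T} by a kernel $P'$, with $M$ unchanged. Then $\|Q'-Q^\star\|\le\gamma\|Q'-Q^\star\|+\|(P'-\bar P)V^\star\|$, and hence
\begin{equation}\label{eq:perturb}
\|Q'-Q^\star\|\le H\|(P'-\bar P)V^\star\|.
\end{equation}

\subsection{The Existing Algorithm: FedRQ}

Let $\Tc_k$ be the operator~\eqref{eq:T} with $(P_k,M_k)$ in place of $(\bar P,M)$. In FedRQ, agent $k$ performs
\[
Q^k_{t+1}=(1-\lambda_t)Q^k_t+\lambda_t\Tc_k\big(\max_aQ_t^k(\cdot,a)\big),
\]
and the server averages the tables every $E$ steps. The analysis relies on the following condition.

\begin{assumption}\label{as:support}(Common support) For every $s$, the set $\Nc_k^s$ does not depend on $k$.
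\end{assumption}

Theorem~1 of~\cite{hh} states that, under Assumption~\ref{as:support}, with $\gamma\ge0.2$, $E>1$ and $\lambda_t=2H/(t+E)$, the average table satisfies
\begin{equation}\label{eq:old}
\|\bar Q_t-Q^\star\|\le\frac{16\gamma(E-1)H^3}{t+E}.
\end{equation}

\begin{remark}\label{rem:fail}(FedRQ needs Assumption~\ref{as:support}) Take one action and two absorbing states $g$ and $o$, with rewards $1$ and $0$. Modify only environment~1, letting it move from $g$ to $o$ with probability $\alpha\in(0,1)$. Put $\alpha'=(1-\omega)\alpha/K$. At $g$, the fixed points of $\Tc$ and of $\frac1K\sum_k\Tc_k$ are respectively
\[
\frac1{1-\gamma+\gamma(\omega+\alpha')}\qquad\text{and}\qquad
\frac1{1-\gamma+\gamma(\omega/K+\alpha')}.
\]
For $K=2$ and $\gamma\omega=1-\gamma$, these tend to $H/2$ and $2H/3$ as $\alpha\to0$.

If FedRQ converges to some $Q$, then so do its local tables, because $\lambda_t\to0$. Thus $\bar Q_{t+1}-\bar Q_t=\lambda_t(\frac1K\sum_k\Tc_kQ-Q+o(1))$. Since $\sum_t\lambda_t=\infty$, the limit must be the second fixed point. Therefore FedRQ does not converge to $Q^\star$, however small the heterogeneity is.
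\end{remark}

\begin{remark}(Scope) If every $P_k$ belongs to $\Pc_\omega$, which is the tuning recommended in~\cite{hh}, then $P_k\ge(1-\omega)\bar P$. In that case Assumption~\ref{as:support} holds and one may take $\kappa=2\omega$. The objective remains well defined when supports differ, and it then guards against every transition that some agent can experience. Our convergence theorems cover both cases. Our lower bounds concern the second.
\end{remark}

\section{Main Idea}\label{sec:main}

An agent cannot evaluate $Mv$ on its own, and $M_kv$ may be far from $Mv$ even if $P_k$ is close to $\bar P$. However, $M$ is nonexpansive. If the iterates move by at most $b$ during a round, then reusing the minimum from the start of the round costs at most $\gamma\omega b$ per update. We therefore freeze the robust term, use the local kernel only on value increments, and confine the iterates to a shrinking box.

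\subsection{The Proposed FedCRQ}

Given $E\ge1$ and a parameter $\theta\ge0$, define
\begin{equation}\label{eq:schedule}
\Lambda:=\frac1{1-\gamma^E}+\gamma\theta H,\qquad
u_n:=\frac H2\Big(1-\frac1\Lambda\Big)^n,\qquad
b_n:=\frac{u_n}\Lambda=u_n-u_{n+1}.
\end{equation}
Here $n$ counts communication rounds. Let $\clip_{V,b}$ be the entrywise projection onto $[V-b,V+b]$. The algorithm maintains a value vector $\bar V_n$ and a table $G_n$ that approximates $\Tc\bar V_n$. Initially, $\bar V_0\equiv H/2$, $\bar Q_0\equiv H/2$ and $G_0=r+\gamma H/2$.

\vspace{0.1cm}
\noindent{\bf Clipped local update:} Given $(V,G,P,b)$, start from $v_0=V$ and compute, for $j=0,\dots,E-1$,
\begin{equation}\label{eq:local}
Q_{j+1}=G+\gamma(1-\omega)P(v_j-V),\qquad
v_{j+1}=\clip_{V,b}\big(\max_aQ_{j+1}(\cdot,a)\big).
\end{equation}
In round $n+1$, agent $k$ runs~\eqref{eq:local} with $(\bar V_n,G_n,P_k,b_n)$. Denote its iterates by $Q_j^k$ and $v_j^k$. It uploads $Q_E^k$, $v_E^k$, $P_kv_E^k$ and $M_kv_E^k$.

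\vspace{0.1cm}
\noindent{\bf Global update:} The server computes
\begin{gather}
\bar Q_{n+1}=\frac1K\sum_kQ^k_E,\qquad \bar V_{n+1}=\frac1K\sum_kv^k_E,\nonumber\\
G_{n+1}=r+\frac{\gamma(1-\omega)}K\sum_kP_kv^k_E+\gamma\omega\min_kM_kv^k_E,\label{eq:global}
\end{gather}
and broadcasts $(\bar V_{n+1},G_{n+1})$.

\vspace{0.1cm}
Like FedRQ, this algorithm exchanges $O(SA)$ real numbers per agent once every $E$ local steps. It transmits no kernels, neighboring sets or trajectories.

\subsection{Theoretical Analysis}

The following theorem does not use Assumption~\ref{as:support}.

\begin{theorem}\label{thm:main}(Convergence of FedCRQ) Let $\gamma\in(0,1)$, $\omega\in[0,1)$ and $E\ge1$, and let the heterogeneity be at most $\kappa$. Choose the smallest $\theta\ge\omega+5\kappa$ for which $\Lambda\ge2$. Then, for every $n\ge0$,
\begin{equation}\label{eq:main}
\|\bar Q_n-Q^\star\|\le\frac H2\Big(1-\frac1\Lambda\Big)^n,\qquad
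\Lambda=\max\Big\{2,\ \frac1{1-\gamma^E}+\gamma(\omega+5\kappa)H\Big\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
We prove by induction that
\begin{equation}\label{eq:inv}
\|\bar Q_n-Q^\star\|\le u_n,\qquad
\|\bar V_n-V^\star\|\le u_n,\qquad
\|G_n-\Tc\bar V_n\|\le4\gamma\kappa b_n.
\end{equation}
These bounds hold for $n=0$, where $G_0=\Tc\bar V_0$.

For any $(V,G,P,b)$ and any $w$ with $\|w-V\|\le b$, we have
\[
G+\gamma(1-\omega)P(w-V)-\Tc w
=(G-\Tc V)+\gamma(1-\omega)(P-\bar P)(w-V)-\gamma\omega(Mw-MV).
\]
Consequently,
\begin{equation}\label{eq:model}
\|G+\gamma(1-\omega)P(w-V)-\Tc w\|
\le\|G-\Tc V\|+\gamma\|(P-\bar P)(w-V)\|+\gamma\omega b.
\end{equation}
Assume~\eqref{eq:inv} at $n$. For agent $k$ in round $n+1$, the right side of~\eqref{eq:model} is at most $\gamma(4\kappa+\kappa+\omega)b_n\le\gamma\theta b_n$. Lemma~\ref{lem:box}, given after this proof, shows that $Q_E^k$ and $v_E^k$ are within $u_{n+1}$ of $Q^\star$ and $V^\star$. Averaging yields the first two bounds in~\eqref{eq:inv} at $n+1$.

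For the third bound, note that $\Lambda\ge2$ and $\Lambda\ge1+\gamma\omega H=1/(1-\rho)$. Therefore
\begin{equation}\label{eq:ratio}
b_{n+1}\ge\max\{1/2,\rho\}\,b_n.
\end{equation}
Since $\sum_k(P_k-\bar P)=0$, the linear part of~\eqref{eq:global} satisfies
\begin{equation}\label{eq:linear}
\Big\|\frac1K\sum_kP_kv^k_E-\bar P\bar V_{n+1}\Big\|
=\Big\|\frac1K\sum_k(P_k-\bar P)(v^k_E-\bar V_n)\Big\|
\le\kappa b_n\le2\kappa b_{n+1}.
\end{equation}
To treat the minimum, we compare two agents $k$ and $l$. We have
\[
Q^k_{j+1}-Q^l_{j+1}=\gamma(1-\omega)\big[P_k(v^k_j-v^l_j)+(P_k-P_l)(v^l_j-\bar V_n)\big].
\]
Maximization and clipping are nonexpansive, so
\[
\|v^k_{j+1}-v^l_{j+1}\|\le\gamma(1-\omega)\big(\|v^k_j-v^l_j\|+2\kappa b_n\big).
\]
As $v_0^k=v_0^l$, this gives $\|v^k_E-v^l_E\|\le2\gamma\kappa b_n/(1-\gamma+\gamma\omega)$. The same bound holds for $\|v_E^k-\bar V_{n+1}\|$. Using $M=\min_kM_k$ and~\eqref{eq:ratio}, we obtain
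\begin{equation}\label{eq:minpart}
\omega\big\|\min_kM_kv^k_E-M\bar V_{n+1}\big\|
\le\omega\max_k\|v^k_E-\bar V_{n+1}\|
\le2\rho\kappa b_n\le2\kappa b_{n+1}.
\end{equation}
Equations~\eqref{eq:linear} and~\eqref{eq:minpart} imply $\|G_{n+1}-\Tc\bar V_{n+1}\|\le4\gamma\kappa b_{n+1}$, which closes the induction.
\end{IEEEproof}

\begin{lemma}\label{lem:box}
Let $\Lambda$ be as in~\eqref{eq:schedule}, let $\|V-V^\star\|\le u$, and put $b=u/\Lambda$. For $0\le j\le E$, define
\[
c_j:=u-(1-\gamma^j)(u-\gamma\theta Hb),\qquad
w_j^\pm:=\clip_{V,b}(V^\star\pm c_j).
\]
Let $P$ be a kernel, and suppose that
\begin{equation}\label{eq:hyp}
\|G+\gamma(1-\omega)P(w-V)-\Tc w\|\le\gamma\theta b
\end{equation}
for the $2E$ vectors $w=w_j^\pm$ with $j<E$. Then~\eqref{eq:local} yields $\|Q_E-Q^\star\|\le u-b$ and $\|v_E-V^\star\|\le u-b$.
\end{lemma}

\begin{IEEEproof}
By~\eqref{eq:schedule}, $u-\gamma\theta Hb=b/(1-\gamma^E)$. Hence $c_j$ decreases from $c_0=u$ to $c_E=u-b$. It also satisfies $c_{j+1}=\gamma c_j+\gamma\theta b$.

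Since $V-b\le V^\star+u-b\le V^\star+c_j$, clipping cannot increase $V^\star+c_j$. Symmetrically, it cannot decrease $V^\star-c_j$. Thus
\begin{equation}\label{eq:barrier}
V^\star-c_j\le w_j^-\le w_j^+\le V^\star+c_j.
\end{equation}
We claim that $w_j^-\le v_j\le w_j^+$. For $j=0$, this follows by clipping $V^\star-u\le V\le V^\star+u$. If it holds at $j<E$, then $P\ge0$, \eqref{eq:hyp} and~\eqref{eq:barrier} give
\[
Q_{j+1}\le G+\gamma(1-\omega)P(w_j^+-V)\le\Tc w_j^++\gamma\theta b\le Q^\star+c_{j+1}.
\]
In the same way, $Q_{j+1}\ge Q^\star-c_{j+1}$. Maximizing over actions and clipping proves the claim at $j+1$. At the last step, these inequalities and~\eqref{eq:barrier} give both conclusions.
\end{IEEEproof}

\begin{remark}(Comparison with FedRQ) Since $1/(1-\gamma^E)\le1+H/E$, Theorem~\ref{thm:main} gives the round bound stated in the introduction. It also improves~\eqref{eq:old} at every round. Indeed, let $\gamma\ge0.2$ and $E>1$. Even the choice $\kappa=2$ gives $\Lambda\le\max\{2,(1+11\gamma)H\}\le16\gamma H$. As $(n+1)(1-1/\Lambda)^n\le\Lambda$, the bound~\eqref{eq:main} is at most $8\gamma H^2/(n+1)$. At the corresponding time $t=nE$, the bound~\eqref{eq:old} is at least $8\gamma H^3/(n+1)$.
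\end{remark}

\section{A Rate Independent of the Heterogeneity}\label{sec:sketch}

The term $\kappa$ in Theorem~\ref{thm:main} comes from using $P_k$ in place of $\bar P$. It can be removed if the agents are willing to reveal a few transitions simulated from their kernels. We call the resulting variant FedCRQ-S. Fix $\eta>0$, use~\eqref{eq:schedule} with $\theta=\omega+2\eta$, and start from $\bar V_0\equiv H/2$.

\vspace{0.1cm}
\noindent{\bf Local update:} In round $n+1$, agent $k$ uploads $P_k\bar V_n$ and $M_k\bar V_n$, rounded down to multiples of $\eta b_n$. For every $(s,a)$, it also uploads $m$ fresh independent draws from $P_k(\cdot|s,a)$.

\vspace{0.1cm}
\noindent{\bf Global update:} The server forms $G$ by substituting the average of the rounded $P_k\bar V_n$ and the minimum of the rounded $M_k\bar V_n$ into~\eqref{eq:T}. Let $\hat P$ be the empirical kernel of the pooled draws. The server runs~\eqref{eq:local} with $(\bar V_n,G,\hat P,b_n)$, sets $(\bar Q_{n+1},\bar V_{n+1})=(Q_E,v_E)$, and broadcasts $\bar V_{n+1}$.

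\begin{theorem}\label{thm:sketch}(Convergence of FedCRQ-S) Let $R\ge1$, $\delta\in(0,1)$ and
\[
m=\Big\lceil\frac2{K\eta^2}\ln\frac{4ERSA}\delta\Big\rceil .
\]
For arbitrary $P_1,\dots,P_K$, with probability at least $1-\delta$,
\[
\|\bar Q_R-Q^\star\|\le\frac H2\Big(1-\frac1\Lambda\Big)^R,\qquad
\Lambda=\frac1{1-\gamma^E}+\gamma(\omega+2\eta)H.
\]
Each agent uploads $O\big(SA\,[m\log S+\log(2+H/(\eta b_R))]\big)$ bits per round. Moreover, $1-1/\Lambda\to\rho$ as $E\to\infty$ and $\eta\to0$.
\end{theorem}

\begin{IEEEproof}
Condition on the first $n$ rounds, and suppose that $\|\bar V_n-V^\star\|\le u_n$. The vectors $w_j^\pm$ of Lemma~\ref{lem:box} are then fixed, so they do not depend on the new draws. For each such $w$, an entry of $\hat P(w-\bar V_n)$ is an average of $Km$ independent variables in $[-b_n,b_n]$. Its mean is the corresponding entry of $\bar P(w-\bar V_n)$. By Hoeffding's inequality and a union bound,
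\[
\|(\hat P-\bar P)(w-\bar V_n)\|\le\eta b_n
\]
holds for all $2E$ vectors, except with probability $4ESAe^{-Km\eta^2/2}\le\delta/R$.

Rounding gives $\|G-\Tc\bar V_n\|\le\gamma\eta b_n$. Hence~\eqref{eq:model} implies~\eqref{eq:hyp}, and Lemma~\ref{lem:box} bounds both new errors by $u_{n+1}$. A union bound over the rounds proves the error estimate.

Since $\sum_nb_n=H/2$, every $\bar V_n$ lies in $[0,H]^{\Sc}$, whatever the draws are. This gives the bit count. Finally, $\Lambda\to1+\gamma\omega H=1/(1-\rho)$.
\end{IEEEproof}

\section{Optimality}\label{sec:lower}

We now show that $\rho$ is a property of the problem. Throughout this section, $\omega\in(0,1)$.

\subsection{Protocols and Hard Instances}

In an \emph{$(R,B)$-protocol}, all parties know $\Sc,\Ac,r,\gamma,\omega$ and share random bits, while $P_k$ is given only to agent $k$. In each of $R\ge1$ rounds, the agents simultaneously upload self-delimiting bit strings, after which the server may broadcast anything it knows. At most $B$ bits are uploaded in total. Computation and the content of the messages are unrestricted.

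A protocol is \emph{$\eps$-accurate} on a class of instances if, on each of them, the server outputs $\hat Q$ with $\|\hat Q-Q^\star\|\le\eps$ with probability at least $2/3$. For a random instance, we may fix the random bits while retaining success probability $2/3$. The transcript $\Pi$ of all uploads then has entropy at most $B\ln2$. Information is measured in nats.

Our instances are built from a public kernel $P_0$ and private sets $O_k(s)\subseteq\Sc$. We say that agent $k$ has a \emph{link} from $s$ to each element of $O_k(s)$. For $\alpha\in(0,1)$, let
\[
P_k(\cdot|s,a)=(1-\alpha)P_0(\cdot|s,a)+\alpha\,\mathrm{Unif}(O_k(s)),
\]
and let $P_k(\cdot|s,a)=P_0(\cdot|s,a)$ if $O_k(s)$ is empty. The heterogeneity is at most $2\alpha$, and $M$ does not depend on $\alpha$.

Let $(Q^\circ,V^\circ)$ solve~\eqref{eq:fixed} with $P_0$ in place of $\bar P$ and the same $M$. By~\eqref{eq:perturb}, $\|Q^\circ-Q^\star\|\le\alpha H^2$. Given $\kappa>0$ and a gap $\Delta>2\eps$, we always take $\alpha$ so small that $2\alpha\le\kappa$ and $\eps+\alpha H^2<\Delta/2$. A successful protocol then determines $V^\circ$ with error less than $\Delta/2$.

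A \emph{waiting state of level $h\in[0,H]$} is absorbing under $P_0$ and has reward $(1-\gamma)h$ for every action. Let $h'$ be the smallest value of $V^\circ$ among the targets of its links, with $h'=\infty$ if it has none. Its value is the unique solution of $v=(1-\gamma)h+\gamma(1-\omega)v+\gamma\omega\min\{v,h'\}$, namely
\begin{equation}\label{eq:wait}
V^\circ(s)=(1-\rho)h+\rho\min\{h,h'\}.
\end{equation}
Thus a loss in value crosses one link with attenuation exactly $\rho$. If a construction uses fewer than $S$ states, we add isolated absorbing states.

\subsection{The Optimal Number of Rounds}

\begin{theorem}\label{thm:lower}(Optimality of $\rho$) Let $K\ge2$, $A\ge1$, $\kappa>0$ and $S\ge4(R+2)$, and suppose that $\eps<\frac H2\rho^{R+1}$. Every $(R,B)$-protocol that is $\eps$-accurate on all instances of heterogeneity at most $\kappa$ satisfies
\[
B\ge\frac{S^{1+1/(R+1)}}{180R^3}.
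\]
\end{theorem}

\begin{IEEEproof}
Put $N=\lfloor S/(R+2)\rfloor$ and $d=\lfloor(N/4)^{1/(R+1)}\rfloor\ge1$. Draw independent uniformly random functions $f_1,\dots,f_{R+1}:[N]\times[d]\to[N]$. The states are the pairs $(j,y)$ with $0\le j\le R+1$ and $y\in[N]$. All are waiting states of level $H$, except that $(0,1)$ has level $0$.

For each $j\ge1$ and $(x,i)\in[N]\times[d]$, add a link from $(j,f_j(x,i))$ to $(j-1,x)$. It belongs to agent~1 if $j$ is odd and to agent~2 if $j$ is even. Define $T_0=\{1\}$ and $T_j=f_j(T_{j-1}\times[d])$. By~\eqref{eq:wait} and induction,
\[
V^\circ(j,y)=\begin{cases}H-H\rho^j,&y\in T_j,\\ H,&y\notin T_j.\end{cases}
\]
A successful protocol therefore recovers $T_{R+1}$ by thresholding. This set has at most $d^{R+1}\le N/4$ elements. Let $\hat T$ be the decoded set, replaced by the empty set if it has more than $N/4$ elements.

We apply Lemma~\ref{lem:chase}, given after this proof. The entries of $f_j$ are independent of each other and of $f_{<j}:=(f_1,\dots,f_{j-1})$. Hence
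\[
\sum_{x,i}I\big(f_j(x,i);\Pi,f_{<j}\big)\le I(f_j;\Pi\mid f_{<j})\le B\ln2.
\]
Pinsker's and Jensen's inequalities give $\beta_j\le\sqrt{B/(2Nd)}$ in~\eqref{eq:beta}. The point $x_{R+1}$ of the lemma always lies in $T_{R+1}$, so
\[
\frac23\le\Pr[x_{R+1}\in\hat T]\le\frac14+R\sqrt{\frac B{2Nd}}.
\]
Thus $B\ge Nd/(3R^2)$. Finally, $N\ge S/(2(R+2))\ge S/(6R)$. Since $8(R+2)\le5^{R+1}$, we also have $d\ge\frac12(N/4)^{1/(R+1)}\ge S^{1/(R+1)}/10$.
\end{IEEEproof}

The supporting lemma is a form of the round elimination argument of~\cite{nw,yehudayoff}. For a random element $x$ of $[N]$, let $\dev(x|J)$ be the total variation distance between the law of $x$ given $J$ and the uniform law.

\begin{lemma}\label{lem:chase}
Split the agents into two teams whose inputs are determined by independent random variables $X$ and $Y$. Let $f_1,\dots,f_{R+1}:[N]\times[d]\to[N]$ be independent uniformly random functions, determined by $X$ for odd indices and by $Y$ for even indices. For a deterministic $R$-round protocol with transcript $\Pi$, put
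\begin{equation}\label{eq:beta}
\beta_j:=\frac1{Nd}\sum_{x,i}\EE\,\dev\big(f_j(x,i)\,\big|\,\Pi,f_{<j}\big).
\end{equation}
Let $\xi_1,\dots,\xi_{R+1}$ be independent, uniform on $[d]$ and independent of $(X,Y)$. Define $x_0=1$ and $x_j=f_j(x_{j-1},\xi_j)$. If $\hat T\subseteq[N]$ is determined by $\Pi$ and always has at most $L$ elements, then
\[
\Pr[x_{R+1}\in\hat T]\le\frac LN+\sum_{j=2}^{R+1}\beta_j.
\]
\end{lemma}

\begin{IEEEproof}
Let $\Pi_t=(\Pi_t^X,\Pi_t^Y)$ be the uploads of the two teams in round $t$. Define
\[
J_t=(\Pi_1,\dots,\Pi_t,\ \xi_1,\dots,\xi_{t+1},\ x_1,\dots,x_t),\qquad
\delta_t=\EE\,\dev(x_{t+1}|J_t).
\]
Clearly $\delta_0=0$. Once the $\xi$'s are fixed, a value of $J_t$ imposes one condition on $X$ and a separate condition on $Y$. Hence $X$ and $Y$ remain independent given $J_t$.

Let $t\ge1$. By symmetry, assume that $X$ determines $f_t$ and $Y$ determines $f_{t+1}$. Put $F=(J_{t-1},\Pi_t^Y)$. Given $J_{t-1}$, the message $\Pi_t^Y$ is a function of $Y$. The remaining components $(\Pi_t^X,x_t,\xi_{t+1})$ of $J_t$ are functions of $(X,\xi_{t+1})$, which is conditionally independent of $Y$. This has two consequences. First, $Y$ has the same law given $J_t$ as given $F$. Second, the law of $(x_t,\xi_{t+1})$ given $F$ is at distance $\dev(x_t|J_{t-1})$ from the uniform law on $[N]\times[d]$.

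Write $g_F(x,i)=\dev(f_{t+1}(x,i)|F)\in[0,1]$. The two consequences give
\[
\delta_t=\EE\,g_F(x_t,\xi_{t+1})
\le\delta_{t-1}+\frac1{Nd}\sum_{x,i}\EE\,g_F(x,i)
\stackrel{(a)}{\le}\delta_{t-1}+\beta_{t+1}.
\]
For (a), note that $F$ is determined by $\Pi$, $f_{<t+1}$ and the $\xi$'s. By convexity, finer conditioning cannot decrease the expected distance, and the $\xi$'s may then be dropped by independence. Since $J_R$ determines $\hat T$, we conclude that $\Pr[x_{R+1}\in\hat T]\le L/N+\delta_R$, which proves the lemma.
\end{IEEEproof}

Theorems~\ref{thm:sketch} and~\ref{thm:lower} together measure the cost of dropping Assumption~\ref{as:support}.

\begin{corollary}\label{cor:exact}(Optimal number of rounds) Fix $\gamma,\omega\in(0,1)$, $\eps\in(0,H/2)$, $K\ge2$, $A\ge1$ and $\kappa\in(0,2]$. Let the budget $B(S)$ satisfy $B(S)=S^{1+o(1)}$ and $B(S)/(S\log^2S)\to\infty$. Let $R^\star$ be the least $R$ for which some $(R,B(S))$-protocol is $\eps$-accurate on all instances of heterogeneity at most $\kappa$. For all sufficiently large $S$,
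\[
|R^\star-R_\eps|\le1.
\]
On instances that satisfy Assumption~\ref{as:support}, two rounds suffice under the same budget.
\end{corollary}

\begin{IEEEproof}
If $R<R_\eps-1$, then $\eps<\frac H2\rho^{R+1}$. Theorem~\ref{thm:lower} requires at least $S^{1+1/R_\eps}/(180R_\eps^3)$ bits, which exceeds the budget for large $S$.

If $R=\lfloor R_\eps\rfloor+1$, then $\frac H2\rho^R<\eps$. Hence $E$ and $\eta$ can be chosen independently of $S$ so that Theorem~\ref{thm:sketch}, with $\delta=1/3$, gives accuracy $\eps$. The protocol uploads $O(S\log^2S)$ bits.

Under Assumption~\ref{as:support}, each agent first uploads $O(\log S)$ draws per state-action pair, and the server broadcasts the pooled kernel $\hat P$. By Hoeffding's inequality, $\|(\hat P-\bar P)V^\star\|\le\eps/(2H)$ with probability at least $2/3$. Agent~1 knows $M=M_1$. It solves~\eqref{eq:fixed} with $\hat P$ and uploads the solution to precision $\eps/2$. By~\eqref{eq:perturb}, the error is at most $\eps$.
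\end{IEEEproof}

\subsection{Nearly Quadratic Communication}

The exponent in Theorem~\ref{thm:lower} approaches one as $R$ grows. By using the maximization over actions as well, we obtain exponent two for every $R$. Put
\[
q:=1+\Big\lceil\frac{\ln H}{\ln(1/\omega)}\Big\rceil,
\qquad\text{so that}\quad q\ge2\quad\text{and}\quad1-\omega^{q-1}\ge\gamma.
\]

\begin{theorem}\label{thm:quad}(Lower bound for long messages) Let $K\ge2q$, $A\ge q$, $\kappa>0$ and $S\ge12\cdot2^qR$, and suppose that $\eps<\frac H2(\rho\gamma^q)^{R+1}$. Every $(R,B)$-protocol that is $\eps$-accurate on all instances of heterogeneity at most $\kappa$ satisfies
\[
B\ge\Big(\frac S{14\,q\,2^qR^2}\Big)^2.
\]
\end{theorem}

\begin{IEEEproof}
Following the idea of~\cite{ack,aglmm}, we hide each pointer in a set intersection.

\emph{Inputs.} Put $N=\lfloor S/(2^{q+1}R)\rfloor\ge6$. Draw independent uniformly random functions $f_1,\dots,f_{R+1}:[N]\to[N]$, and let $x_0=1$ and $x_j=f_j(x_{j-1})$. For each $(j,x,y)\in[R+1]\times[N]^2$, independently draw a uniform index $D_{jxy}\in[q]$ and a fair bit $W_{jxy}$. Define the \emph{cell} $z_{jxy}\in\{0,1\}^q$ by
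\begin{equation}\label{eq:cell}
z_{jxy}=\begin{cases}\mathbf 1,&y=f_j(x),\\ W_{jxy}\,\mathbf e_{D_{jxy}},&\text{otherwise},\end{cases}
\end{equation}
where $\mathbf 1$ is the all-ones vector and $\mathbf e_i$ is the $i$th unit vector. One team of $q$ agents owns the odd layers $j$, and another owns the even layers. Member $i$ of a team sees only coordinate $i$ of its team's cells. Any further agents have no links.

\emph{The MDP.} Define
\[
\Delta_j=H(\rho\gamma^q)^j,\qquad \ell_0=0,\qquad \ell_j=\ell_{j-1}+(1-\rho)\Delta_{j-1}.
\]
The sequence $\ell_j+\Delta_j$ is nonincreasing and starts at $H$, so all rewards below lie in $[0,1]$. Layer $0$ consists of waiting states $(0,y,[q])$, of level $0$ for $y=1$ and level $H$ otherwise. Layer $j\ge1$ consists of the states $(j,y,U)$ with $y\in[N]$ and $\emptyset\ne U\subseteq[q]$.
\begin{itemize}
\item The state $(j,y,\{i\})$ is a waiting state of level $\ell_{j-1}+\Delta_{j-1}$. Member $i$ of the owning team links it to $(j-1,x,[q])$ whenever $z_{jxy}(i)=1$.
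\item If $|U|\ge2$, the state $(j,y,U)$ has reward $(1-\gamma)\ell_j$ and no links. Each action deletes one element of $U$, and every deletion is available.
\end{itemize}
This uses at most $(R+1)2^qN\le S$ states. The rewards and $P_0$ do not depend on the inputs.

\emph{Values.} We claim that
\begin{equation}\label{eq:gap}
V^\circ(j,x_j,[q])=\ell_j,\qquad
V^\circ(j,y,[q])\ge\ell_j+\Delta_j\quad\text{for }y\ne x_j.
\end{equation}
This holds for $j=0$. Assume it at $j-1$, fix $y$, and put
\[
\phi(U)=\frac{V^\circ(j,y,U)-\ell_j}{\rho\Delta_{j-1}}.
\]
Call $i$ \emph{marked} if $z_{j,x_{j-1},y}(i)=1$. By~\eqref{eq:wait}, $\phi(\{i\})$ is $0$ if $i$ is marked and $1$ otherwise. For $|U|\ge2$, the Bellman equation reads
\[
\phi(U)=\gamma(1-\omega)\max_{i\in U}\phi(U\setminus\{i\})+\gamma\omega\min_{i\in U}\phi(U\setminus\{i\}).
\]
If $y=x_j$, all indices are marked and $\phi([q])=0$. Otherwise, at most one index is marked. Induction on $|U|$ gives $\phi(U)=\gamma^{|U|-1}$ if $U$ has no marked element, and $\phi(U)=\gamma^{|U|-1}(1-\omega^{|U|-1})$ if it has one. In both cases $\phi([q])\ge\gamma^q$, which proves~\eqref{eq:gap}.

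\emph{Conclusion.} By~\eqref{eq:gap}, a successful protocol identifies $x_{R+1}$ as the minimizer of the estimated values at the states $(R+1,y,[q])$. Lemma~\ref{lem:chase} with $d=L=1$, together with Lemma~\ref{lem:hidden} below, gives
\[
\frac23\le\frac1N+\frac{3qR\sqrt B}N.
\]
Since $N\ge6$, we have $\sqrt B\ge N/(6qR)$ and $N\ge\frac67S/(2^{q+1}R)$. The theorem follows.
\end{IEEEproof}

\begin{lemma}\label{lem:hidden}
For the inputs~\eqref{eq:cell}, every deterministic $(R,B)$-protocol satisfies $\beta_j\le3q\sqrt B/N$ for all $j$.
\end{lemma}

\begin{IEEEproof}
We use the product structure of transcripts, as in~\cite{bjks,kpw}. Let $Z$ collect all the functions $f$ and indices $D$. Fix $j$. Let $\iota(x,y,y')$ be the information $I(W_{jxy'};\Pi\mid Z)$, computed conditionally on the event $f_j(x)=y$. The bits $W$ are independent given $Z$, so
\begin{equation}\label{eq:info}
\frac1{N^3}\sum_{x,y,y'}\iota(x,y,y')
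=\frac1{N^2}\sum_{x,y'}I(W_{jxy'};\Pi\mid Z)\le\frac{B\ln2}{N^2}.
\end{equation}

Fix $x$ and $y\ne y'$. Let $Z'$ be $Z$ with $f_j(x)$, $D_{jxy}$ and $D_{jxy'}$ removed. For $z\in\{0,1\}^q$, consider the following experiment. Set cell $(j,x,y)$ to $\mathbf 1$ and cell $(j,x,y')$ to $z$. Generate the other cells $(j,x,\cdot)$ by the second line of~\eqref{eq:cell}, and all remaining cells as before. Every array of cells defines an instance, so the protocol can be run. Let $\mu_z$ be the resulting law of $(Z',\Pi)$.

Given $Z'$, each bit $W$ affects at most one agent, so the agents' inputs are independent. The probability of a transcript is therefore a product of one factor per agent, and coordinate $z(i)$ affects only the factor of member $i$. On the support of $\mu_{\mathbf 0}$, this gives
\[
\frac{\mu_{\mathbf 1}}{\mu_{\mathbf 0}}=\prod_{i=1}^q\frac{\mu_{\mathbf e_i}}{\mu_{\mathbf 0}}.
\]
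Put $\tau_i=\TV(\mu_{\mathbf 0},\mu_{\mathbf e_i})$. We have $\TV(\mu,\mu')=\EE_\mu(1-\mu'/\mu)_+$, and $(1-\prod_ia_i)_+\le\sum_i(1-a_i)_+$ for $a_i\ge0$. Hence
\[
\TV(\mu_{\mathbf 0},\mu_{\mathbf 1})\le\sum_i\tau_i.
\]
Given $f_j(x)=y$ and $D_{jxy'}=i$, the fair bit $W_{jxy'}$ is independent of $Z'$ and selects between $\mu_{\mathbf 0}$ and $\mu_{\mathbf e_i}$. Each of these laws is at distance $\tau_i/2$ from their average. Pinsker's inequality yields $\iota(x,y,y')\ge\frac1{2q}\sum_i\tau_i^2$, and thus $\frac1q\sum_i\tau_i\le\sqrt{2\iota(x,y,y')}$.

The actual law of $(Z',\Pi)$ given $f_j(x)=y$ is $\frac12\mu_{\mathbf 0}+\frac1{2q}\sum_i\mu_{\mathbf e_i}$. By the preceding bounds, it is within $(q+\frac12)\sqrt{2\iota(x,y,y')}$ of $\mu_{\mathbf 1}$. Moreover, $\mu_{\mathbf 1}$ is unchanged when $y$ and $y'$ are exchanged. Let $\nu_{xy}$ be the law of $(\Pi,f_{<j})$ given $f_j(x)=y$. Since $Z'$ contains $f_{<j}$,
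\[
\TV(\nu_{xy},\nu_{xy'})\le\Big(q+\frac12\Big)\Big(\sqrt{2\iota(x,y,y')}+\sqrt{2\iota(x,y',y)}\Big).
\]
Finally,
\[
\beta_j\stackrel{(a)}{=}\frac1{N^2}\sum_{x,y}\TV\Big(\nu_{xy},\frac1N\sum_{y'}\nu_{xy'}\Big)
\le\frac1{N^3}\sum_{x,y,y'}\TV(\nu_{xy},\nu_{xy'})
\stackrel{(b)}{\le}\frac{(2q+1)\sqrt{2B\ln2}}N.
\]
In (a), both sides equal the average over $x$ of the distance between the joint law of $f_j(x)$ and $(\Pi,f_{<j})$ and the product of its marginals. Step (b) uses Jensen's inequality and~\eqref{eq:info}. For $q\ge2$, the last expression is at most $3q\sqrt B/N$.
\end{IEEEproof}

\begin{remark}(Longer messages save few rounds) Let $\omega\le1/2$, so that $q\le2+\log_2H$ and $2^q\le4H$. Put $\zeta=(1-\gamma)/\gamma$. Then $\ln(1/\gamma)\le\zeta$ and $\ln(1/\rho)\ge\zeta/(\omega+\zeta)$. Under the size conditions of Theorem~\ref{thm:quad}, an $\eps$-accurate protocol with $\eps<H/2$ therefore either uploads $S^2/\mathrm{poly}(H,R)$ bits or satisfies
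\[
R+1\ge\frac{R_\eps}{1+q(\omega+\zeta)}.
\]
The right side is $(1-o(1))R_\eps$ when $H\to\infty$ and $\omega\log H\to0$. The exponent of $S$ cannot be increased. Indeed, an agent can describe all its neighboring sets with $S^2$ bits, and by~\eqref{eq:perturb} these sets and sampled transitions solve the problem in one round.
\end{remark}

\section{Conclusions}\label{sec:conc}

We showed that the robust FRL-EH objective of Hwang and Hong can be optimized without a common support, and at a geometric rate. FedCRQ does so by exchanging value tables on the schedule of FedRQ. Its sampled variant approaches the contraction factor $\gamma\omega/(1-\gamma+\gamma\omega)$ for arbitrary environments. On large state spaces, it is within two rounds of every protocol with nearly linear communication, since both the upper and the lower bound are within one round of $R_\eps$. The cost of robustness thus persists under arbitrarily small heterogeneity whenever the agents may disagree about which transitions are possible. Our analysis assumes that each agent knows its own kernel. Extending it to agents that must discover their neighboring sets from trajectories is a natural next step.

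\end{document}
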